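# Exact Limits of Input Delay Compensation for a Class of Lossless Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the future switching signal is unknown, one way to compensate a long input delay is to average the exact predictor feedbacks of the individual modes. For an oscillator that switches between two frequencies, however, the state terms of the two predictors cancel when the delay $D$ equals half a beat period, $h$. We ask whether feedback survives this cancellation. For two commuting skew-symmetric modes with full actuation, we determine exactly when a causal controller achieves uniform exponential stability. For the fully actuated oscillator with dwell time $\tau_d$, the condition is $D<2h$ if $\tau_d\le h$, and $D<2h+\tau_d$ if $\tau_d>h$. The limit therefore jumps, and moving the modes further apart can restore stabilizability. The averaging law itself covers the range $D<2h$, with explicit gains that are in general unequal. For dissipative modes near a controllable skew-symmetric system of dimension at least two, with any number of inputs, the mismatch radius that can always be tolerated under arbitrary switching is $\pi/D+O(D^{-2})$. Finally, for the single-input oscillator under arbitrary switching, in the limit of high mean frequency, averaging reaches every delay below $2h$, whereas the predictor feedback of the mean system fails above $h$ for every gain.

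## I. Introduction

Resonators and rotating systems whose frequency depends on an operating mode are naturally modeled as switched systems. When such a system is actuated through a delay, the controller must anticipate the phase at which its input will arrive. Without switching, a predictor does this for any delay [8]. With unknown future switching, an input computed to remove energy may instead supply it.

Sufficient stability conditions for switched systems with delays are obtained in, for example, [6], [7]. Predictor designs exist for stochastic delays [5], state-dependent switching [4], and uncertain discrete-time plants [14]. Limits on delay uncertainty for time-invariant plants and controllers are derived in [10]. One can also treat the mismatch between modes as a disturbance and apply $H^\infty$ control with input delay [9]. For a skew-symmetric nominal matrix and a mismatch of norm $\nu$, the resulting small-gain condition requires $\nu D<\pi/2$, because integration over an interval of length $D$ has $L^2$ gain $2D/\pi$.

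The closest work is that of Katsanikakis and Bekiaris-Liberis [1], who average the exact predictor feedbacks of the modes. The companion paper [2] uses the predictor of a mean system, and [3] adds dwell-time information to both designs. These papers prove stability when the modes, and the gains assigned to them, are sufficiently close. They argue that some such restriction is inherent, but their conditions are only sufficient. The comparison between the two designs is left open in [1]. Our question comes from the averaging operation itself: *predictors that rotate at different speeds can cancel, so is their cancellation a limit for feedback?*

More specifically, we consider lossless modes, that is, skew-symmetric matrices. For two commuting modes with full actuation, we find the exact trade-off among mismatch, delay, and dwell time, over all causal controllers. Under arbitrary switching, the limit is twice the first delay at which cancellation occurs, and the law of [1] reaches every smaller delay. Dwell time leaves this limit unchanged up to a critical value, beyond which the limit for the oscillator jumps by one half. For noncommuting dissipative modes near a controllable lossless system, we obtain the worst-case limit $\nu D<\pi$ under arbitrary switching, up to a bounded addition to the delay if actuation is partial. We also separate the designs of [1] and [2] by a factor of two in delay, for the single-input oscillator under arbitrary switching and at high mean frequency.

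Two proof ideas come from earlier work. Our Lyapunov functional uses the worst-case prediction of $H^\infty$ control [9], with a multiplier that accounts for dissipativity. Our impossibility proof averages over switching signals, as in games with information lag [11] and in control with random actuator gains [13]. For short dwell time, the signals it uses are those of minimum-shift keying [12].

Section II contains the designs, the results, and their proofs. Section III gives examples and comparisons, and Section IV discusses what remains open.

## II. Control Design and Stability Analysis

### A. Lossless Switched Systems with Input Delay

Consider
$$\dot X(t)=A_{\sigma(t)}X(t)+BU(t-D),\tag{1}$$
where $X\in\mathbb R^n$, $D>0$, and $U$ may be scalar or vector valued. The signal $\sigma:[0,\infty)\to\{0,\dots,l\}$ is right-continuous, with finitely many switchings on bounded intervals. Let $\Sigma(\tau_d)$ be the set of signals whose consecutive switchings are at least $\tau_d\ge0$ apart. Thus $\Sigma(0)$ describes arbitrary switching. Norms are Euclidean or induced, $\mathrm j$ is the imaginary unit, and $^*$ denotes complex conjugation.

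A *causal controller* assigns to $X_0\in\mathbb R^n$, $U_0\in L^2[-D,0)$, and $\sigma$ a locally square-integrable input, such that $U(t)$ depends on $\sigma$ only through its restriction to $[0,t]$. This includes all well-posed nonlinear, time-varying, and dynamic feedbacks that measure $X$ and $\sigma$. A controller *stabilizes (1) over* $\Sigma(\tau_d)$ if
$$N(t)\le\rho N(0)e^{-\xi t},\qquad N(t)=|X(t)|+\sqrt{\int_{t-D}^t|U(\theta)|^2d\theta},\tag{2}$$
with $\rho,\xi>0$ independent of the initial data and of $\sigma\in\Sigma(\tau_d)$.

The basic lossless example is the oscillator
$$A_i=\omega_iJ,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \omega_0=\bar\omega-\nu,\quad\omega_1=\bar\omega+\nu,\tag{3}$$
with $\nu>0$ and mean matrix $\bar A=\bar\omega J$. Here
$$\tfrac12\left(e^{A_0D}+e^{A_1D}\right)=\cos(\nu D)e^{\bar AD},$$
which first vanishes at $D=h:=\pi/(2\nu)$. We define
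$$D^\star(h,\tau_d)=\begin{cases}2h,&\tau_d\le h,\\2h+\tau_d,&\tau_d>h.\end{cases}\tag{4}$$

### B. Predictor-Based Design via Averaging with Unequal Gains

For two modes, the law of [1] is
$$U(t)=\frac{K_0\hat P_0(t)+K_1\hat P_1(t)}2,\qquad \hat P_i(t)=e^{A_iD}X(t)+\int_{t-D}^te^{A_i(t-\theta)}BU(\theta)d\theta.\tag{5}$$
We treat $K_0,K_1$ as free parameters. The law of [2] is
$$U(t)=\bar K\bar P(t),\qquad\bar P(t)=e^{\bar AD}X(t)+\int_{t-D}^te^{\bar A(t-\theta)}BU(\theta)d\theta.\tag{6}$$

For a skew-symmetric $\bar A$ of any dimension and $0<\nu D<\pi$, we use the weighted law
$$U(t)=KZ(t),\qquad Z(t)=e^{\bar AD}X(t)+\int_{t-D}^tc(\theta-t+D)e^{\bar A(t-\theta)}BU(\theta)d\theta,\tag{7}$$
where $c(s)=\cos\nu s+(m/\nu)\sin\nu s$. Its parameters are $m\ge0$, $\kappa>0$, and a symmetric matrix $S$, required to satisfy
$$S<\nu\cot(\nu D)I,\qquad P:=S+mI>0,\qquad Q:=2\kappa PBB^TP-R>0,\tag{8}$$
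with $R=S\bar A+\bar A^TS+S^2+\nu^2I$. The gain is
$$K=-\kappa B^TPG^{-1},\qquad G=\cos(\nu D)I-\nu^{-1}\sin(\nu D)S>0.$$
Each of these closed loops is a linear Volterra system. It has a unique solution, with $X$ and $U$ continuous on $[0,\infty)$.

**For the oscillator (3), with any $B$, law (7) is an instance of (5).** To see this, let
$$C_0=\left(I-\tfrac m\nu J\right)e^{\nu DJ},\qquad C_1=\left(I+\tfrac m\nu J\right)e^{-\nu DJ}.$$
Since $\frac12(C_0e^{A_0s}+C_1e^{A_1s})=c(D-s)e^{\bar As}$, we have
$$Z=\tfrac12(C_0\hat P_0+C_1\hat P_1),\qquad K_i=KC_i.\tag{9}$$

If also $B=I$, the parameters can be given explicitly. Set $\alpha=(\pi-\nu D)/3$, $S=-\nu\cot(2\alpha)I$, and $m=\nu\cot\alpha$. Then
$$P=\frac{\nu}{\sin2\alpha}I,\qquad R=P^2,\qquad G=\frac{\sin\alpha}{\sin2\alpha}I.$$
Since $\cot 2\alpha>\cot3\alpha$, (8) holds for every $\kappa>1/2$, and
$$K_0=-\frac{\kappa\nu}{\sin^2\alpha}\big(\sin(2\alpha)I+\cos(2\alpha)J\big),\qquad K_1=K_0^T.\tag{10}$$

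### C. Stability Statements and Proofs

**Theorem 2.1.** *Consider (1) with two distinct, commuting, skew-symmetric modes and $\operatorname{rank}B=n$. Write the nonzero eigenvalues of $A_1-A_0$ as $\pm\mathrm j\pi/h_k$, with $h_k>0$. A causal controller stabilizing (1) over $\Sigma(\tau_d)$ exists if and only if*
$$D<\min_kD^\star(h_k,\tau_d).\tag{11}$$
*If $|A_1-A_0|D<2\pi$, then (5) with suitable gains stabilizes (1) over $\Sigma(0)$.*

*If (11) fails, the following stronger statement holds for every $B$. There is $X_0\ne0$ such that, with $U_0=0$, for every causal controller and every $t\ge0$, some $\sigma\in\Sigma(\tau_d)$ gives $|X(t)|\ge|X_0|$.*

**Theorem 2.2.** *Let $\bar A$ be skew-symmetric and $(\bar A,B)$ controllable. There is $T_c\ge0$, depending only on this pair and equal to zero if $\operatorname{rank}B=n$, with the following property. If $0<\nu(D+T_c)<\pi$, a single law (7) stabilizes (1) over $\Sigma(0)$ for every finite family of modes satisfying*
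$$A_i+A_i^T\le0,\qquad|A_i-\bar A|\le\nu.\tag{12}$$
*If $n\ge2$ and $\nu D\ge\pi$, some pair of lossless modes satisfying (12) cannot be stabilized over $\Sigma(0)$ by any causal controller.*

**Theorem 2.3.** *Consider the oscillator (3) with scalar input, $B=[1\ \ 0]^T$, and $\bar\omega>\nu$.*

1. *If $\nu D<\pi-\arcsin(\nu/\bar\omega)$, then (5) with suitable gains stabilizes it over $\Sigma(0)$.*
2. *Fix $\nu$, $\tau_d$, and $D<D^\star(h,\tau_d)$. For all sufficiently large $\bar\omega$, some causal controller stabilizes it over $\Sigma(\tau_d)$.*
3. *Fix $\nu$ and $D>h$. For all sufficiently large $\bar\omega$, no gain $\bar K$ makes (6), with $\bar A=\bar\omega J$, stabilize it over $\Sigma(0)$.*

**Remark 2.4.** The gains (10) satisfy the common Lyapunov hypothesis of [1], since the symmetric part of $A_i+K_i$ is a negative multiple of $I$. Allowing the gains to differ is essential. At $D=h$, equal gains remove $X$ from (5), so $U_0=0$ gives $U\equiv0$ and a constant $|X|$.

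**Remark 2.5.** Condition (11) also governs weakly unstable modes $A_i+aI$. The substitution $X(t)=e^{at}\tilde X(t)$, $U(t)=e^{a(t+D)}\tilde U(t)$ shows that it remains necessary for every $a\ge0$. It remains sufficient for $0\le a<\xi$, where $\xi$ is a decay rate achieved for $a=0$.

Seven lemmas precede the proofs of the theorems. For the oscillator, we write $z=X_1+\mathrm jX_2$ and let $u$ be the complex number representing $BU$. With $\Phi(t)=\int_0^t\omega_{\sigma(s)}ds$,
$$e^{-\mathrm j\Phi(t)}z(t)=z(0)+\int_0^te^{-\mathrm j\Phi(s)}u(s-D)ds.\tag{13}$$

**Lemma 2.6 (cancellation of the input).** *Let $D\ge D^\star(h,\tau_d)$. Suppose that $u$ depends causally on $\sigma$ and vanishes on $[-D,0)$. For every $t\ge0$, some $\sigma\in\Sigma(\tau_d)$ gives $|z(t)|\ge|z(0)|$.*

*Proof.* Set $T=D^\star(h,\tau_d)-h$. Given bits $b_1,b_2,\ldots$, define, for $k\ge1$,
$$\sigma(s)=\begin{cases}k\bmod2,&(k-1)T\le s<kT-h,\\b_k,&kT-h\le s<kT.\end{cases}$$
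If $\tau_d\le h$, then $T=h$ and all switchings occur at multiples of $h$. If $\tau_d>h$, the intervals in the first line have length $\tau_d$ and alternate in mode, so each interval in the second line merges with one of its neighbors. In both cases $\sigma\in\Sigma(\tau_d)$.

Fix an integer $r>t/T$, and consider the $2^r$ signals with $b_k=0$ for $k>r$. For $s\in[D,t]$, let $k=\lfloor s/T\rfloor\in\{1,\dots,r\}$. Then
$$s-D<kT-h<kT\le s.$$
Changing $b_k$ therefore leaves $u(s-D)$ unchanged and changes $\Phi(s)$ by $\pm2\nu h=\pm\pi$. Hence the integrand of (13) has zero average over these signals. The left side of (13) has average $z(0)$, so at least one of its values has modulus at least $|z(0)|$. ∎

For the next two lemmas, set
$$\mathcal L(x,w)=|w|^2-\nu^2|x|^2+2mx^Tw,\qquad v(s)=BU(s-D).$$
Given $w\in L^2[t,t+D]$, let $x$ solve $\dot x=\bar Ax+w+v$ with $x(t)=X(t)$, and define
$$\mathcal J_t(w)=x(t+D)^TPx(t+D)-\int_t^{t+D}\mathcal L(x,w)ds.$$

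**Lemma 2.7 (worst-case predictor).** *Under (8), $\mathcal J_t$ has a unique maximizer, which is a bounded linear function of $X(t)$ and $U|_{[t-D,t]}$. The corresponding trajectory ends at $Y(t)=G^{-1}Z(t)$.*

*Proof.* Skew-symmetry gives $\frac d{ds}|x|^2=2x^T(w+v)$. Thus
$$\mathcal J_t(w)=m|X(t)|^2+x(t+D)^TSx(t+D)-\int_t^{t+D}\left(|w|^2-\nu^2|x|^2-2mx^Tv\right)ds.\tag{14}$$

We first bound the part of (14) that is quadratic in $w$. Shift the interval to $[0,D]$, and let $\dot y=\bar Ay+w$, $y(0)=0$. For $0<\mu<\pi/D$ and small $\eta>0$, the function $a(s)=\mu\cot(\mu(s+\eta))$ satisfies
$$\frac d{ds}\left(a|y|^2\right)=|w|^2-\mu^2|y|^2-|w-ay|^2.$$
Integrating and letting $\eta\to0$ gives
$$\int_0^D\left(|w|^2-\mu^2|y|^2\right)ds\ge\mu\cot(\mu D)|y(D)|^2.$$
By (8), we can choose $\mu>\nu$ so close to $\nu$ that $S\le(\nu^2/\mu)\cot(\mu D)I$. Multiplying the last integral inequality by $\nu^2/\mu^2$, we obtain
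$$y(D)^TSy(D)-\int_0^D\left(|w|^2-\nu^2|y|^2\right)ds\le-\left(1-\frac{\nu^2}{\mu^2}\right)\int_0^D|w|^2ds.$$
So $\mathcal J_t$ is a strongly concave quadratic functional, which proves the first claim.

Let $\lambda$ solve
$$\dot\lambda=\bar A\lambda-\nu^2x-mv,\qquad\lambda(t+D)=Sx(t+D).$$
The first variation of (14) in a direction $\tilde w$ is $2\int(\lambda-w)^T\tilde w\,ds$. Hence $w=\lambda$ at the maximizer, and there
$$\frac d{dr}\left\{e^{\bar A(D-r)}\left[\cos(\nu r)x(t+r)-\frac{\sin\nu r}\nu w(t+r)\right]\right\}=c(r)e^{\bar A(D-r)}v(t+r).$$
Integration over $[0,D]$ yields $Gx(t+D)=Z(t)$. ∎

**Lemma 2.8 (stability under the weighted law).** *If (8) and (12) hold, then (7) stabilizes (1) over $\Sigma(0)$.*

*Proof.* Let $V(t)=\max_w\mathcal J_t(w)$. By Lemma 2.7, $V$ is a bounded quadratic form in the state and input history, and so it is continuous in $t$. Moreover, $U=-\kappa B^TPY$. Condition (12) gives
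$$\mathcal L\big(X,(A_i-\bar A)X\big)\le0.\tag{15}$$
Along any trajectory $\dot x=\bar Ax+w+v$, completing the square gives
$$\frac d{ds}(x^TPx)-\mathcal L(x,w)=x^TRx+2x^TPv-|w-Sx|^2.\tag{16}$$

For $0<\eta<D$, let $(x_\eta,w_\eta)$ be optimal for $\mathcal J_{t+\eta}$. In $\mathcal J_t$, use $w=(A_\sigma-\bar A)X$ on $[t,t+\eta)$ and $w=w_\eta$ on $[t+\eta,t+D]$. The resulting trajectory follows $X$ and then $x_\eta$. By (15),
$$V(t)\ge x_\eta(t+D)^TPx_\eta(t+D)-\int_{t+\eta}^{t+D}\mathcal L(x_\eta,w_\eta)ds.$$
Subtracting this from $V(t+\eta)$ and using (16), we get
$$V(t+\eta)-V(t)\le\int_{t+D}^{t+D+\eta}\left(x_\eta^TRx_\eta+2x_\eta^TPBU(s-D)\right)ds.$$
The derivatives $\dot x_\eta$ are bounded in $L^2$ uniformly in $\eta$, and $x_\eta(t+D+\eta)=Y(t+\eta)$. Hence the supremum of $|x_\eta-Y(t)|$ over the integration interval tends to zero with $\eta$. The upper right Dini derivative of $V$ therefore satisfies
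$$\mathcal D^+V\le Y^TRY+2Y^TPBU=-Y^TQY.$$

Now define
$$V_1(t)=V(t)+b\int_{t-D}^te^{\theta-t}|U(\theta)|^2d\theta,$$
with $b>0$ so small that $b|\kappa B^TP|^2\le\lambda_{\min}(Q)/2$. Then
$$\mathcal D^+V_1\le-\tfrac12\lambda_{\min}(Q)|Y|^2-be^{-D}\int_{t-D}^t|U|^2d\theta\le-c_1N^2$$
for some $c_1>0$. The last step follows by solving (7), with $Z=GY$, for $X$.

Finally, $V(t)\ge\mathcal J_t(0)\ge\lambda_{\min}(P)|\bar P(t)|^2$. Solving the definition of $\bar P$ for $X$, we conclude that $c_2N^2\le V_1\le c_3N^2$ for some $c_2,c_3>0$. None of these constants depends on the modes or on $\sigma$. The comparison principle gives (2). ∎

**Lemma 2.9 (choice of parameters).** *Conditions (8) can be met under the sufficient condition of Theorem 2.2, for a suitable $T_c$, and under the condition of Theorem 2.3(1).*

*Proof.* It suffices to find a symmetric $S<\nu\cot(\nu D)I$ for which $R$ is negative definite on $\ker B^T$. Indeed, Finsler's lemma then gives $\kappa_0>0$ with $R<2\kappa_0BB^T$. With $\kappa=\kappa_0/m^2$, we have $2\kappa PBB^TP\to2\kappa_0BB^T$ as $m\to\infty$. So (8) holds for large $m$.

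If $\operatorname{rank}B=n$, the kernel is trivial, and $\nu D<\pi$ suffices.

For a general controllable pair, $-\bar A-BB^T$ is Hurwitz by LaSalle's principle. Let $S_0>0$ solve
$$S_0(\bar A+BB^T)+(\bar A+BB^T)^TS_0=I,$$
and set
$$S=-\frac{S_0}{2|S_0|^2},\qquad T_c=\max\left\{2\pi|S_0|,\ \frac{2|S_0|^2}{\lambda_{\min}(S_0)}\right\}.$$
Suppose $\nu(D+T_c)<\pi$. Then $\nu<1/(2|S_0|)$, so every nonzero $y\in\ker B^T$ satisfies
$$y^TRy\le\left(\nu^2-\frac1{4|S_0|^2}\right)|y|^2<0.$$
Also $S\le-I/T_c$, and $\nu\cot(\nu D)>-\nu\cot(\nu T_c)>-1/T_c$.

For the single-input oscillator, let $\gamma=\sqrt{\bar\omega^2-\nu^2}$. The assumed bound on $D$ gives $\nu\cot(\nu D)>-\gamma$. Choose
$$S_{12}=\bar\omega,\qquad-\gamma<S_{22}<\min\{0,\nu\cot(\nu D)\}.$$
Then $R_{22}=S_{22}^2-\gamma^2<0$, which is the kernel condition. A sufficiently negative $S_{11}$ gives $S<\nu\cot(\nu D)I$. ∎

The next two lemmas treat $\tau_d>h$. In both, time is rescaled so that $2\nu=1$. Thus $h=\pi$ and $\Phi(t)=\omega_0t+\phi(t)$, where $\phi(t)=\int_0^t\sigma(s)ds$.

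**Lemma 2.10 (use of the dwell time).** *Let $\tau_d>\pi$ and $D<\tau_d+2\pi$. There exist $T>D$, $M>0$, and smooth complex functions $v_\sigma$, one for each $\sigma\in\Sigma(\tau_d)$, with the following properties. Each $v_\sigma$ vanishes outside $(D,T)$ and satisfies $|v_\sigma|,|\dot v_\sigma|\le M$. The value $v_\sigma(t)$ depends only on $\sigma|_{[0,t-D]}$. Moreover,*
$$\operatorname{Re}\int_0^Te^{-\mathrm j\phi(t)}v_\sigma(t)dt\ge1.\tag{17}$$

*Proof.* **Step 1: pulses.** Let $\mathcal F$ be the space of smooth complex functions with compact support in $(D,\infty)$. To *launch* $f\in\mathcal F$ at time $t_0$ means to add to $v_\sigma(t_0+s)$ the term
$$e^{\mathrm j\phi(t_0)}f(s)^*\quad\text{if }\sigma(t_0)=0,\qquad e^{\mathrm j(\phi(t_0)+s)}f(s)\quad\text{if }\sigma(t_0)=1.$$
This term is known at time $t_0$ and vanishes until $t_0+D$. In either case, its contribution to (17) is
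$$\langle f,\ell\rangle=\operatorname{Re}\int f(s)e^{\mathrm j\ell(s)}ds,\qquad\ell(s)=\int_{t_0}^{t_0+s}|\sigma(t)-\sigma(t_0)|dt.$$

Suppose that $t_0$ is a switching instant. List the subsequent times between switchings as
$$d=(d_1,d_2,\ldots)\in\Omega:=[\tau_d,\infty]^{\mathbb N},$$
padding with $\infty$ if switching stops. Put $s_k=d_1+\dots+d_k$ and $d'=(d_2,d_3,\ldots)$. Then $\ell$ equals
$$\ell_d(s)=\sum_{k\ge1}\big(\min\{s,s_{2k}\}-\min\{s,s_{2k-1}\}\big).$$
Call a function $d\mapsto\langle f,\ell_d\rangle$, with $f\in\mathcal F$, *realizable*. Realizable functions form a real vector space and are continuous on the compact product space $\Omega$. For $g\in\mathcal F$, integration by parts gives
$$\operatorname{Re}\int g\,(1-\dot\ell_d)e^{\mathrm j\ell_d}ds=\langle g-\mathrm j\dot g,\ell_d\rangle,\tag{18}$$
so the left side is realizable too.

**Step 2: a nonnegative contribution.** Choose
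$$\max\{D,\tau_d\}<D_1<D_2<\tau_d+2\pi.$$
Let $\psi$ be smooth, positive on $(D_1,D_2)$, and zero elsewhere, with $\int\psi=1$. Set $\beta=\max\{0,\pi-\tau_d/2\}<\pi/2$. By (18), the function
$$F_1(d)=\int\psi\,(1-\dot\ell_d)\cos(\ell_d+\beta)ds$$
is realizable.

On the support of $\psi$ we have $s<3\tau_d\le s_3$. Thus, where $\dot\ell_d=0$, either $\ell_d=0$, or $\ell_d=d_2$ with $\tau_d\le d_2\le s-d_1<2\pi$. In the second case, $\ell_d+\beta\in[2\pi-\beta,2\pi+\beta)$. In both cases $\cos(\ell_d+\beta)\ge\cos\beta>0$. Therefore
$$F_1\ge0,\qquad F_1(d)=0\ \Longrightarrow\ d_1\le D_1\ \text{ and }\ d_1+d_2\ge D_2.\tag{19}$$

**Step 3: a positive contribution for the remaining signals.** Let
$$\Omega_0=\{d\in\Omega:F_1(d)=F_1(d')=0\},\qquad\bar d=\frac{D_1+\tau_d}2,\qquad r=\frac{D_1-\tau_d}2<\pi.$$
On $\Omega_0$, (19) gives $d_1,d_2\in[\tau_d,D_1]$ and $s_2\in[D_2,2D_1]$. In particular, $x:=\bar d-d_2\in[-r,r]$.

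The function $(e^x-1)\sin x$ is positive on $[-r,r]\setminus\{0\}$. Hence there are $\eta,\mu>0$ with
$$(e^x-1)\sin x+\eta\cos x\ge\mu,\qquad|x|\le r.\tag{20}$$
Since $r<\pi<\tau_d$, we can choose $\lambda\ge1$ with $2e^{-\lambda(\tau_d-r)}<\mu$.

Take a real $g\in\mathcal F$ that vanishes for $s\le D_1$, equals $e^{\lambda(\bar d-s)}$ on $[D_2,2D_1+\tau_d]$, and is nonincreasing on $[D_2,\infty)$. Define the realizable functions
$$F_2(d)=-\int\dot g\,(1-\dot\ell_d)\sin(\bar d-\ell_d)ds,$$
$$F_3(d)=\int\psi\left[\eta\cos(\bar d-s+\ell_d)-\sin(\bar d-s+\ell_d)\right]ds.$$

Let $d\in\Omega_0$. The integrand of $F_2$ vanishes for $s<s_2$. The factor $(1-\dot\ell_d)\sin(\bar d-\ell_d)$ equals $\sin x$ on $(s_2,s_2+\tau_d)$ and is at least $\sin x-2$ afterwards. Since $-\dot g\ge0$ on $[s_2,\infty)$,
$$F_2(d)\ge g(s_2)\sin x-2g(s_2+\tau_d)\ge e^{-\lambda d_1}\left(e^{\lambda x}\sin x-2e^{-\lambda(\tau_d-r)}\right).$$
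By (19) applied to $d'$, we have $\ell_{d'}(s)=s-d_2$ on $(D_1,D_2)$. Hence $F_3(d')=\eta\cos x-\sin x$.

Choose a continuous $\chi\ge0$ with $\chi(s)=e^{-\lambda s}$ on $[\tau_d,D_1]$ and $\chi=0$ on $[D_2,\infty]$. Since $(e^{\lambda x}-e^x)\sin x\ge0$ for $|x|\le r$, (20) gives
$$E_1(d):=F_2(d)+\chi(d_1)F_3(d')\ge e^{-\lambda d_1}\left(\mu-2e^{-\lambda(\tau_d-r)}\right)>0\quad\text{on }\Omega_0.$$

**Step 4: combination.** The continuous function $E_2(d)=F_1(d)+\chi(d_1)F_1(d')$ is nonnegative and, by (19), vanishes exactly on $\Omega_0$. The open sets $\{E_1+aE_2>0\}$, $a>0$, increase with $a$ and cover $\Omega$. By compactness, $E_1+aE_2$ has a positive minimum for some $a$. After scaling, we obtain $f_1,f_2\in\mathcal F$ such that
$$\langle f_1,\ell_d\rangle+\chi(d_1)\langle f_2,\ell_{d'}\rangle\ge2\quad\text{for all }d\in\Omega.\tag{21}$$

We now build $v_\sigma$ from at most three pulses. Launch $\psi$ at time $0$. If the first switching occurs at a time $t_1\le D_2$, launch $f_1$ at $t_1$, and launch $\chi(t_2-t_1)f_2$ at the second switching instant $t_2$, if there is one.

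If no switching occurs by time $D_2$, the first pulse contributes $1$ to (17). Otherwise it contributes at least $-1$, and the other pulses contribute at least $2$ by (21). All nonzero pulses are launched by time $2D_2$, so $T$ and $M$ can be chosen independently of $\sigma$. ∎

**Lemma 2.11 (stabilization for long dwell time).** *Let $\tau_d>\pi$ and $D<\tau_d+2\pi$. The oscillator is stabilizable over $\Sigma(\tau_d)$ if $B=I$. The same holds for $B=[1\ \ 0]^T$ if $\omega_0\ge2MT$.*

*Proof.* Let $v_k$ and $\phi_k$ be the functions of Lemma 2.10 for the signal $\sigma(kT+\cdot)\in\Sigma(\tau_d)$. Set $\gamma=1/(8M^2T^2)$, and note that $MT\ge1$ by (17). For $B=I$, use the causal input
$$u(kT+s-D)=-\gamma z(kT)e^{\mathrm j\omega_0s}v_k(s),\qquad D\le s<T+D,\quad k\ge0.\tag{22}$$
For $k\ge1$, the input acting on the plant during $[kT,kT+D]$ is zero. Hence (13) gives
$$|z((k+1)T)|=|1-\gamma\Gamma_k|\,|z(kT)|,\qquad\Gamma_k=\int_0^Te^{-\mathrm j\phi_k}v_k\,ds.$$

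For scalar input, use twice the real part of (22). When $z(kT)\ne0$, this adds to $\Gamma_k$ a term of modulus
$$\left|\int_0^Te^{-2\mathrm j\omega_0s}e^{-\mathrm j\phi_k}v_k^*\,ds\right|\le\frac{MT}{\omega_0}\le\frac12,$$
where we integrated by parts and used $|\dot\phi_k|\le1$.

In both cases $\operatorname{Re}\Gamma_k\ge1/2$ and $|\Gamma_k|\le2MT$, so
$$|z((k+1)T)|^2\le(1-\gamma/2)|z(kT)|^2,\qquad k\ge1.$$
On each such interval $[kT,(k+1)T]$, both $|z|$ and $|u|$ are bounded by a fixed multiple of $|z(kT)|$. On $[0,T]$ they are bounded by a fixed multiple of $N(0)$. This proves (2). ∎

**Lemma 2.12 (limit of the mean-system predictor).** *Theorem 2.3(3) holds.*

*Proof.* Suppose that (6) stabilizes the oscillator over $\Sigma(0)$. Then all its solutions with the constant plant matrix $(\bar\omega+\delta)J$ are bounded, for each $|\delta|\le\nu$. To see this, take periodic switching signals with mean frequency $\bar\omega+\delta$ and periods tending to zero. For fixed initial data, the states are uniformly bounded and equicontinuous on compact intervals. Along a subsequence they converge locally uniformly, as do the inputs, which solve the Volterra equation (6). Weak convergence of $\omega_\sigma$ shows that the limit solves the constant-coefficient system, and it inherits the bound (2).

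Write $\bar KX=-(qz+q^*z^*)$ with $q\in\mathbb C$. Stability requires $q\ne0$. Define
$$H(s,\delta)=\frac{e^{-sD}}{s-\mathrm j\delta}+\frac{1-e^{-sD}}s.\tag{23}$$
Substituting $U(t)=e^{(s+\mathrm j\bar\omega)t}$ in the complexified constant-coefficient system gives the characteristic equation
$$1+qH(s,\delta)+q^*H(s+2\mathrm j\bar\omega,-\delta)=0.\tag{24}$$
By the preceding paragraph, (24) has no root with $\operatorname{Re}s>0$.

Assume that stabilizing gains $q_k$ exist along a sequence $\bar\omega_k\to\infty$. For fixed $\delta$, $H(s+2\mathrm j\bar\omega_k,-\delta)\to0$ uniformly on bounded sets of $s$. After passing to a subsequence, one of two cases occurs.

In the first case, $1/q_k\to p\in\mathbb C$. By Proposition A.1, $p+H(\cdot,\delta)$ has a zero in the open right half-plane for some $|\delta|\le\nu$. Divide (24) by $q_k$. Hurwitz's theorem gives a root of (24) in that half-plane for large $k$, a contradiction.

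In the second case, $q_k\to0$ and $q_k/|q_k|\to e^{\mathrm j\vartheta}$. Since $\nu D>\pi/2$, there is $|\delta|\le\nu$ with $\cos(\vartheta-\delta D)<0$. Put $s=\mathrm j\delta+q_k\zeta$. The left side of (24) converges to $1+e^{-\mathrm j\delta D}/\zeta$, locally uniformly for $\zeta\ne0$. It therefore has zeros $\zeta_k\to-e^{-\mathrm j\delta D}$. For large $k$ these give $\operatorname{Re}s=\operatorname{Re}(q_k\zeta_k)>0$, again a contradiction. ∎

*Proof of Theorem 2.1:* An orthogonal change of coordinates brings two commuting skew-symmetric matrices to a common block-diagonal form. Its blocks are planar blocks $\omega_iJ$ and scalar zero blocks. After reversing orientation where needed, the blocks on which the modes differ are oscillators (3) with $h=h_k$.

If (11) fails, choose $X_0\ne0$ in a plane with $D\ge D^\star(h_k,\tau_d)$. Apply Lemma 2.6 to the projections of $X$ and $BU$ on that plane. This proves the last assertion, and hence necessity.

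For sufficiency, a right inverse of $B$ reduces the problem to $B=I$, so the blocks can be controlled separately. Where the modes coincide, (5) with $K_0=K_1=-I$ is a stabilizing exact predictor feedback. Where $D<2h_k$, use (5) with the gains (10), which is stabilizing by (9) and Lemma 2.8. On every remaining block, (11) gives $\tau_d>h_k$ and $D<2h_k+\tau_d$, so Lemma 2.11 applies.

Finally, $|A_1-A_0|=\pi/\min_kh_k$. If $|A_1-A_0|D<2\pi$, no block of the last kind occurs, and the whole controller has the form (5). ∎

*Proof of Theorem 2.2:* Sufficiency follows from Lemmas 2.8 and 2.9. If $n\ge2$, then $\bar A$ acts as $\bar\omega J$ on some invariant plane, possibly with $\bar\omega=0$. Replace this block by $(\bar\omega\mp\nu)J$ to obtain $A_0,A_1$. If $\nu D\ge\pi$, then $D\ge2h$, and Lemma 2.6 excludes stabilization. ∎

*Proof of Theorem 2.3:* Part 1 follows from Lemmas 2.8 and 2.9 and identity (9). Part 2 follows from part 1 if $\tau_d\le h$, and from Lemma 2.11 otherwise, since $M$ and $T$ do not depend on $\bar\omega$. Part 3 is Lemma 2.12. ∎

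## III. Examples and Comparisons

The following values are obtained from the theorems, without simulation.

First take the oscillator with $B=I$, $D=1$, and $\tau_d=0.4$. Let $\epsilon=|A_1-A_0|=\pi/h>0$. By Theorem 2.1, the system is stabilizable exactly when
$$\epsilon\in(0,2\pi)\cup\left(\frac{5\pi}2,\frac{10\pi}3\right).$$
Thus no causal controller stabilizes it at $\epsilon=7$, while one does at $\epsilon=9$. At the larger mismatch, the dwell time forbids switching at every multiple of $h$, which is the pattern behind the limit $2h$. Stabilizability therefore cannot be characterized by a single upper bound on the mismatch.

Next take $\omega_0=9$ and $\omega_1=11$, so that $h=\pi/2$. With $B=I$ and $D=\pi/2$, every choice of equal gains in (5) fails. The gains (10) with $\kappa=1$ are
$$K_0=-2\sqrt3\,I-2J,\qquad K_1=-2\sqrt3\,I+2J,$$
and they stabilize the system under arbitrary switching.

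For the same frequencies with scalar input and arbitrary switching, (5) can be made stabilizing for every $D<\pi-\arcsin(0.1)\approx3.041$. No causal controller succeeds for $D\ge\pi\approx3.142$. By comparison, at $D=3$ the explicit mismatch bound of [1] is smaller than $e^{-D\max_i|A_i|}=e^{-33}$, whereas the mismatch here is $2$.

Finally, Theorem 2.3 answers, for this class, the comparison left open in [1]. Fix $\nu$ and any $D\in(h,2h)$. For all sufficiently large mean frequencies, the averaging law (5) with suitable gains stabilizes the single-input oscillator under arbitrary switching, and the mean-system law (6) cannot.

## IV. Conclusions and Discussion

Feedback survives the cancellation of the exact predictors. For the fully actuated oscillator under arbitrary switching, stabilization is possible precisely below twice the cancellation delay, and averaging with suitable gains covers this entire range. A dwell time longer than the cancellation delay adds its full length to the limit, while a dwell time no longer than it adds nothing. These results extend block by block to two commuting lossless modes.

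Three limitations remain. First, for the single-input oscillator with $\bar\omega>\nu$ under arbitrary switching, our bounds on the critical delay differ by $\arcsin(\nu/\bar\omega)/\nu$. This is at most a quarter of the period $2\pi/\bar\omega$, but we have not closed the gap. Second, for noncommuting modes, Theorem 2.2 concerns the worst family in (12), and a particular family may tolerate a longer delay. Third, the constants in Lemma 2.10 come from compactness, so the controller for $\tau_d>h$ has no explicit decay rate. Finding the best rate in that region is a natural next step.

## Appendix

**Proposition A.1.** *Let $\nu D>\pi/2$ and let $H$ be given by (23). For every $p\in\mathbb C$, there exist $\delta\in[-\nu,\nu]$ and $s$ with $\operatorname{Re}s>0$ such that $p+H(s,\delta)=0$.*

*Proof.* Rescale time so that $D=1$, and write $p=a+\mathrm jb$. The symmetry $(p,s,\delta)\mapsto(p^*,s^*,-\delta)$ allows us to assume $b\ge0$. If $a<0$, take $\delta=0$ and $s=-1/p$. From now on, let $a\ge0$, and define
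$$E(s)=(1+ps)e^s,\qquad F(s)=\frac{sE(s)}{E(s)-1}.$$
For $\operatorname{Re}s>0$, the equation $p+H(s,\delta)=0$ is equivalent to $sE=\mathrm j\delta(E-1)$. It thus suffices to find $s$ in the open right half-plane with $F(s)\in\mathrm j[-\nu,\nu]$. On the imaginary axis,
$$\operatorname{Re}F(\mathrm jy)=\frac{y\operatorname{Im}E(\mathrm jy)}{|E(\mathrm jy)-1|^2}.$$

Suppose that $\operatorname{Im}E(\mathrm jy)$ changes sign at some $y_0>0$, with $E(\mathrm jy_0)\ne1$ and $|F(\mathrm jy_0)|\le\pi/2$. Then $|F|<\nu$ near $\mathrm jy_0$, and the sign change of $\operatorname{Re}F$ persists on a short vertical segment slightly to the right. The intermediate value theorem gives the required $s$. We find such a $y_0$ in the first two cases below, and treat the third directly.

*Case 1: $a>0$, or $a=0$ and $b<1/\pi$.* For $y$ in a neighborhood of $(0,\pi]$ within $(0,\infty)$, write $1+\mathrm jpy=\varrho e^{\mathrm j\vartheta}$ with $\varrho>0$ and $\vartheta\in[0,\pi)$. We have $\vartheta\to0$ as $y\to0$, and $d\vartheta/dy=a/\varrho^2\ge0$. Hence $y+\vartheta$ increases through $\pi$ at some $y_0\in(0,\pi]$. There,
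$$E(\mathrm jy_0)=-\varrho,\qquad|F(\mathrm jy_0)|=(\pi-\vartheta)\frac\varrho{1+\varrho}.$$
This is at most $\pi/2$ if $\vartheta\ge\pi/2$. Otherwise, $\varrho\cos\vartheta=1-by_0\le1$ and $\cos\vartheta\ge1-2\vartheta/\pi$ give
$$|F(\mathrm jy_0)|\le\frac{\pi-\vartheta}{1+\cos\vartheta}\le\frac\pi2.$$

*Case 2: $a=0$ and $b>1/\pi$.* The function $\operatorname{Im}E(\mathrm jy)=(1-by)\sin y$ changes sign at $y_0=1/b$, where $E=F=0$.

*Case 3: $a=0$ and $b=1/\pi$.* Expansion gives
$$F(\mathrm j\pi+\zeta)=-\zeta-(1-2\mathrm jb)\zeta^2+O(\zeta^3).$$
So $F(\mathrm j\pi+\zeta)=\mathrm j\delta$ has the solution $\zeta=-\mathrm j\delta+(1-2\mathrm jb)\delta^2+O(\delta^3)$. Its real part is positive for small real $\delta\ne0$. ∎
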